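# Bootstrap Approximation of Every Order for Nearest Neighbor Regression Function Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X$ has a continuous distribution function and that, given $X$, the response $Y$ has uniformly exponential tails and a variance bounded from below. We study confidence bounds for the smoothed regression value at which the rank nearest neighbor estimate with $k$ neighbors is centered. If the kernel has a $j$th derivative of bounded variation, the $j$-fold bootstrap has coverage error $O(k^{-j/2})$, up to a power of $\ln k$. The bound is uniform in the design, the point and the regression function, and it covers lattice responses. For a kernel of $L_1$-smoothness $s$ which is smooth and nonzero near the origin, the iterated bootstrap achieves every error exponent below $(s-1)/2$. No $\sqrt k$-consistent confidence bound achieves an exponent above $(s-1)/2$ uniformly.

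*AMS subject classifications:* Primary 62G09, 62E20; Secondary 62G08, 62G15.

*Key words and phrases:* nearest neighbor estimates, iterated bootstrap, Edgeworth expansion, coverage error, modulus of smoothness.

## 1. INTRODUCTION AND MAIN RESULTS

Consider an i.i.d. sample $(X_i,Y_i)_{i=1}^n$ from a bivariate distribution function (d.f.) $H$. Write $F$ for the d.f. of $X$, $m(x)=\mathbb E(Y\mid X=x)$ for the regression function, and $H_n,F_n$ for the empirical d.f.'s. Fix a point $x_0$ and a bandwidth $a$, and put $k:=na$. We always assume that

$$K \text{ is even, of bounded variation, zero outside } [-1,1], \text{ and not a.e. zero.} \tag{1.1}$$

The smoothed value of $m$ at $x_0$ is

$$\theta(H):=a^{-1}\int_0^1 m(F^{-1}(u))\,K[a^{-1}(u-F(x_0))]\,du. \tag{1.2}$$

If $Y_{[i]}$ is the response belonging to the $i$th smallest $X$, its plug-in estimate is

$$m_n(x_0):=\theta(H_n)=a^{-1}\sum_{i=1}^n Y_{[i]}\int_{(i-1)/n}^{i/n}K[a^{-1}(u-F_n(x_0))]\,du. \tag{1.3}$$

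This is the estimate of Yang [17] and Stute [16], with the kernel averaged over each rank cell. The averaging gives repeated observations in a resample consecutive ranks.

Dikta [9] proved that resampling the pairs consistently estimates the law of Yang's estimate, centered at (1.2). His motive was to improve on the normal approximation, which ignores both the boundary and the error made in replacing $F_n$ by $F$. A consistency theorem leaves open whether there is such an improvement and how large it can be.

The later limit theory for nearest neighbor regression estimates that we know of is also of first order; see Demirkaya et al. [7] and Portier [14]. Bugni, Canay and Kim [4] obtain rates by comparing the nearest responses with an i.i.d. sample, under regularity conditions on the design and the conditional law. For kernel estimates with nonrandom bandwidth, Hall [10] and Calonico, Cattaneo and Farrell [5] give the leading terms of the coverage error. They need a smooth $m$ and a Cramér condition or a density for the errors. Cavaliere et al. [6] use prepivoting to deal with the bias of such estimates. For the related L-statistics, Stigler [15] showed that smooth weights can replace smoothness of the distribution at first order, whereas the Edgeworth expansion of Helmers [12] requires local smoothness of the distribution.

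We show that for (1.3) bootstrap iteration gives accuracy of every order without any smoothness of $H$. Only the smoothness of the kernel limits the order, and it limits every other method in the same way.

We use the iteration of Beran [2]; see also Hall and Martin [11]. Let $R:=\sqrt k(\theta(H_n)-\theta(H))$ and $\Pi_0(x;H):=x$, and define recursively

$$J_l(y;H):=\mathbb P_H[\Pi_l(R;H_n)\le y],\qquad \Pi_{l+1}(x;H):=J_l(\Pi_l(x;H);H).$$

Thus $\Pi_j(\cdot\,;H_n)$ is determined by $j$ nested levels of Efron's bootstrap. The $j$-fold bootstrap bound of nominal level $1-\alpha$ is

$$c_{j,\alpha}:=m_n(x_0)-k^{-1/2}\inf\{x:\Pi_j(x;H_n)\ge\alpha\}. \tag{1.4}$$

For $j=1$ this is the construction used in [9]. With $\Delta_hK(u):=K(u+h)-K(u)$, put

$$\omega_r(h):=\sup_{0<h'\le h}\int|\Delta_{h'}^rK(u)|\,du,\qquad \rho_j:=k^{-j/2}+\sqrt k\,\omega_{j+1}(k^{-1/2}).$$

**THEOREM 1.** *Let $j\ge1$, $k\ge3$, $a\le1/8$ and $0<\tau\le1$. Assume that $F$ is continuous and that*

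$$\mathbb E(e^{|Y|}\mid X)\le3,\qquad \operatorname{Var}(Y\mid X)\ge\tau^2\quad\text{a.s.} \tag{1.5}$$

*There is a constant $C$, depending only on $K$ and $j$, such that for every $x_0$ and every real $\vartheta$,*

$$\sup_{0<\alpha<1}\big|\mathbb P[\vartheta\le c_{j,\alpha}]-(1-\alpha)\big|\le C(\tau^{-1}\ln k)^C\big\{\rho_j+\sqrt k\,|\vartheta-\theta(H)|\big\}.$$

If the distributional derivative $K^{(j)}$ is a function of bounded variation, then $\rho_j=O(k^{-j/2})$. The function $m$ need only be measurable, $F$ may be singular, $x_0$ may lie at the boundary, and $Y$ may be binary. The choice $\vartheta=m(x_0)$ adds the usual bias term; see Section 3.

Studentization gives second order accuracy with a single level of resampling. Let $\sigma_n^2$ be the plug-in estimate of the variance of the linear part of $R$, that is, (2.5) below with $L=K$, evaluated at the sample. Stars refer to the resample.

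**COROLLARY 1.** *Under the conditions of Theorem 1, let $K''$ be of bounded variation. Then, with probability at least $1-Ck^{-2}$,*

$$\sup_z\Big|\mathbb P^*\Big[\frac{\sqrt k(m_n^*(x_0)-m_n(x_0))}{\sigma_n^*}\le z\Big]-\mathbb P\Big[\frac{\sqrt k(m_n(x_0)-\theta(H))}{\sigma_n}\le z\Big]\Big|\le \frac{C(\tau^{-1}\ln k)^C}{k}.$$

The next theorem shows that a term like $\sqrt k\,\omega_{j+1}(k^{-1/2})$ cannot be avoided. Let $\mathcal P_0$ consist of all $H$ with $F$ continuous, $|Y|\le1$ and $\operatorname{Var}(Y\mid X)\ge1/4$. To exclude useless bounds, such as a random choice between $\pm\infty$, we require

$$\mathbb P_H[\sqrt k\,|c_n-\theta(H)|\le A]\ge1/2\qquad\text{for all }H\in\mathcal P_0. \tag{1.6}$$

For fixed $\alpha\in(0,1)$ put $\varepsilon(c_n):=\sup_{H\in\mathcal P_0}|\mathbb P_H[\theta(H)\le c_n]-(1-\alpha)|$.

**THEOREM 2.** *Let $K$ be continuous at zero with $K(0)\ne0$, and fix $A>0$, $u_0>0$ and an integer $r\ge1$. There is a constant $C$ such that, if $k\ge C$ and $a\le1/8$, every (possibly randomized) statistic $c_n$ with (1.6) satisfies*

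$$\sqrt k\int_{u_0}^\infty|\Delta^r_{\lambda/\sqrt k}K(u)|\,du\le C\{\varepsilon(c_n)+\lambda^r\},\qquad0<\lambda\le1.$$

In the following corollaries $a=a_n\le1/8$ is nonincreasing, $k=na_n\to\infty$, and $K$ is as in Theorem 2. We call $(c_n)$ *$\sqrt k$-consistent* if (1.6) holds for some $A$ and all large $n$.

**COROLLARY 2.** *The following are equivalent:*

(i) $\omega_2(h)=o(h)$ *as* $h\to0$;

(ii) $\varepsilon(c_{1,\alpha})\to0$;

(iii) $\varepsilon(c_n)\to0$ *for some $\sqrt k$-consistent sequence.*

**COROLLARY 3.** *Suppose also that $K$ is infinitely differentiable near zero, and let*

$$s(K):=\sup\{s:\omega_r(h)=O(h^s)\text{ for some }r\}.$$

*If $0<\beta<(s(K)-1)/2$, then for every sufficiently large $j$ the bound $c_{j,\alpha}$ is $\sqrt k$-consistent and $\varepsilon(c_{j,\alpha})=O(k^{-\beta})$. If $\beta>(s(K)-1)/2$, no $\sqrt k$-consistent sequence has $\varepsilon(c_n)=O(k^{-\beta})$.*

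*Remark 1.* For a covariate in a metric space, let $X$ be its distance from the point of interest and take $x_0=0$. Then (1.3) is the weighted nearest neighbor estimate with weights $\int_{(i-1)/k}^{i/k}K$, and Theorem 1 applies with the same constant. Ties among the distances may be broken at random before resampling. This amounts to replacing $X$ by its randomized probability transform.

*Remark 2.* The use of varying weights in place of Cramér's condition goes back to Albers, Bickel and van Zwet [1]. Conditioning on part of the sample to bound a characteristic function is classical; cf. Bickel, Götze and van Zwet [3]. Lemma 4 combines these ideas under a condition which, by Lemma 3, survives resampling. Theorem 2 is a quantitative relative of the impossibility theorem of Hirano and Porter [13], and rests on their observation that local power functions are smooth.

## 2. LEMMAS AND PROOFS

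Fix $j$ and put

$$\rho:=\rho_j,\qquad\eta:=\rho^{1/j},\qquad b:=\eta\sqrt k\ge1,\qquad\Lambda:=\tau^{-1}\ln k.$$

Until the proof of Theorem 2, $c$ and $C$ denote positive constants depending only on $K$ and $j$. We write $x\lesssim y$ for $x\le\Lambda^Cy$. An event holds *w.h.p.* if its complement has probability at most $Ck^{-j}$. We write $\xi=\mathcal O(y)$ if

$$(\mathbb E|\xi|^p)^{1/p}\le C(p/\tau)^Cy\qquad\text{for all }p\ge2.$$

Such bounds may be multiplied, and they pass to conditional expectations. By Markov's inequality with $p=C\ln k$, they imply $|\xi|\lesssim y$ w.h.p.

Theorem 1 is trivial unless

$$\eta\le\Lambda^{-C_0}, \tag{2.1}$$

where the constant $C_0$ is chosen last. We therefore assume (2.1). Any quantity $\lesssim\eta^{1/j}$ is then small. Since $\eta\ge k^{-1/2}$, both $k$ and $\Lambda$ are large. In the lemmas we also assume $|Y|\le1$; this is removed in the proof of Theorem 1.

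We first smooth the kernel. Take the Steklov mean $K+(-1)^j\mathbb E\Delta_\xi^{j+1}K$, where $\xi$ is a sum of $j+1$ independent variables uniform on $(0,(j+1)^{-2}k^{-1/2})$, and mollify it slightly. This gives a $C^\infty$ function $L$ supported in $[-2,2]$ with

$$\|K-L\|_1\le C\rho/\sqrt k,\qquad\|L'\|_1\le C,\qquad\|L^{(j+1)}\|_1\le Cb^j.$$

Recall the Landau–Kolmogorov inequality

$$\|f^{(q)}\|_p\le C\|f\|_p^{1-q/r}\|f^{(r)}\|_p^{q/r},\qquad 0\le q\le r,\quad 1\le p\le\infty,$$

valid on a line or half-line [8, Chap. 2]. Applied to $L'$, it shows that $L_q:=b^{-q}L^{(q)}$ satisfies

$$\|L_q\|_\infty\le C\quad(0\le q\le j),\qquad\|bL_q\|_1\le C\quad(1\le q\le j+1). \tag{2.2}$$

Next we put the sample and all resamples into a common form. A *model* is the law $Q$ of a pair $Z=(U,Y)$, where $U$ is uniform on an interval $I$ of length $n/k$ whose closure contains zero. Set $\mu:=Q/a$ and $\theta(Q):=\int yK(u)\,d\mu$. The distribution $H$ corresponds to $U=(F(X)-F(x_0))/a$.

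For a sample $Z_1,\dots,Z_n$ from $Q$, with $[z]$ the unit mass at $z$, put

$$\mu_n:=k^{-1}\sum_i[Z_i],\qquad\zeta:=\sqrt k(\mu_n-\mu),$$

$$\chi(u,u'):=1_{\{u'\le u\}}-1_{\{u'\le0\}},\qquad\delta(u):=k^{-1/2}\zeta(\chi(u,\cdot)).$$

The *cell* of $Z_i$ is the interval of length $1/k$ with right endpoint $U_i+\delta(U_i)$. This endpoint is the rank of $U_i$, counted from zero, divided by $k$. Let $\hat Q$ be the model obtained by choosing $i$ at random and pairing $Y_i$ with a uniform point of its cell.

Then $\theta(\hat Q)=\theta(H_n)$. Sampling from $\hat Q$ is Efron's bootstrap with the copies of each observation put in random order. That order is immaterial, since the copies carry the same response. We may therefore replace $H,H_n$ by $Q,\hat Q$ in the definitions of $R$, $J_l$ and $\Pi_l$.

The measure $\hat Q/a$ is the image of $\mu_n(du,dy)\,dv$, $0<v<1$, under $x=u+\delta(u)-v/k$. Put

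$$\bar\delta:=k^{-1}+\sup\{|\delta(u)|:u\in I,\ |u|\le C\}.$$

Bernstein's inequality for the number of points in $[-C,C]$, and the Dvoretzky–Kiefer–Wolfowitz inequality given this number, yield $\bar\delta=\mathcal O(k^{-1/2})$. For smooth $f$ supported in $[-C,C]$,

$$\iint\Big|f(x)-\sum_{q<r}f^{(q)}(u)\frac{(x-u)^q}{q!}\Big|\,d\mu_n\,dv\le2\bar\delta^{\,r}\|f^{(r)}\|_1. \tag{2.3}$$

Indeed, every point of $[-C,C]$ between $u$ and $x$ is within $\bar\delta$ of $x$. The integrand is thus at most $\bar\delta^{\,r-1}\int_{x-\bar\delta}^{x+\bar\delta}|f^{(r)}|$, and $x$ is integrated with respect to Lebesgue measure.

Define

$$S_0:=\sqrt k\,a^{-1}\int yL(u)\,d(\hat Q-Q),\qquad\text{so that}\quad|R-S_0|\le C\rho, \tag{2.4}$$

and

$$\psi(u,y):=yL(u)+\int y'L'(u')\chi(u',u)\,\mu(du',dy'),\qquad\sigma^2=\sigma^2(Q):=\mu(\psi^2)-a\mu(\psi)^2. \tag{2.5}$$

The function $\psi$ is bounded by $C$ and vanishes for $|u|>2$, and $\sigma^2=\operatorname{Var}\zeta(\psi)\le C$. We write $\hat\sigma:=\sigma(\hat Q)$.

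All our expansions are built from *diagrams*. These are integrals

$$D=\int\Omega(u_1,\dots,u_r)\prod_{l=1}^rf_l(u_l)\,y_l^{p_l}\,\lambda_l(du_l,dy_l),\qquad\lambda_l\in\{\mu,\zeta\},$$

where $\Omega$ is bounded and depends only on the order relations, ties included, among $0,u_1,\dots,u_r$. Each *weight* $f_l$ has one of two forms:

- $\varphi L_{q_1}\cdots L_{q_s}$, which is said to have order $\sum q_i$;
- $b\varphi L_{q_1}\cdots L_{q_s}$, which has order $\sum q_i-1$ and is allowed only if $\lambda_l=\mu$ and $\sum q_i\ge1$.

Here $0\le q_i\le j$, and $\varphi$ is a fixed $C^\infty$ function of compact support. The product of the $L_q$ may be empty only if $p_l=0$. The *order* of $D$ is the sum of the orders of its weights. We call $D=D(Q)$ *deterministic* if all $\lambda_l=\mu$. By (2.2), all weights have $\|f\|_1\le C$, and those of the first form are bounded. Note that $\zeta(\psi)$, $\sigma^2$ and $\mu(\psi^p)$ are linear combinations of diagrams of order zero.

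**LEMMA 1.** *Every diagram $D$ is $\mathcal O(1)$. Its expectation is a linear combination of deterministic diagrams of the same order, with bounded coefficients not depending on $Q$.*

*Proof.* Integrating out the $\mu$-variables gives $D=\zeta^{\otimes d}(g)$, where $|g|\le C$ and $g$ vanishes unless all $|u_l|\le C$. Sorting the sample indices by their coincidences, we get

$$\mathbb E\zeta^{\otimes d}=k^{-d/2}\sum_\pi n(n-1)\cdots(n-|\pi|+1)\bigotimes_{A\in\pi}\mathbb E([Z]-Q)^{\otimes A},$$

where $\pi$ runs through the partitions of $\{1,\dots,d\}$. A class of size one gives zero, so only $|\pi|\le d/2$ occurs.

Multiply out each factor and use $Q=a\mu$. Every class supplies at least one factor $a$, so each coefficient is at most $k^{|\pi|-d/2}\le1$ in absolute value. The variables of a class that are assigned to $[Z]$ merge into one $\mu$-variable, whose weight is the product of their weights. This proves the second assertion.

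For even $p$, the same formula writes $\mathbb ED^p$ as at most $(2pd)^{pd}$ terms, each bounded by $C^p$. This proves the first. ∎

Let $\mathcal E_l$ be the class of sums of at most $C$ terms

$$\beta\,\eta^i\sigma^{-p}D,\qquad l\le i<j,\quad\operatorname{order}(D)\le i,\quad|\beta|\le C,\quad p\in\{0,1,\dots\}.$$

The coefficients and the form of such an expression may depend on $n,k,K$, *but not on $Q$*. Numbers of variables and exponents are always bounded by $C$. Let $\mathcal D_l$ be the subclass with deterministic diagrams. In particular, $\mathcal E_j=\mathcal D_j=\{0\}$. In formulas these symbols stand for some member of the class.

If $\sigma\ge c\tau$, Lemma 1 gives

$$\mathcal E_l=\mathcal O(\eta^l),\qquad\mathcal E_l\,\mathcal E_{l'}=\mathcal E_{l+l'}+\mathcal O(\rho),\qquad\mathbb E\,\mathcal E_l=\mathcal D_l. \tag{2.6}$$

The next lemma shows that substituting $\hat Q$ for $Q$ produces an error which is one order higher. Like Lemma 1, it holds for every model and needs only $\eta\le1$ in place of (2.1).

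**LEMMA 2.** *We have $S_0=\zeta(\psi)+\mathcal E_1+\mathcal O(\rho)$. If $D$ is deterministic of order at most $i<j$, then*

$$\eta^iD(\hat Q)=\eta^iD(Q)+\mathcal E_{i+1}+\mathcal O(\rho).$$

*No powers of $\sigma$ occur in these expansions.*

*Proof.* Write $D(\hat Q)$ as an integral with respect to $(\mu_n\otimes dv)^{\otimes r}$. By (2.2), every weight satisfies $\|f^{(j-i)}\|_1\le Cb^{j-i}$. Hence, by (2.3), replacing each $f_l(x_l)$ by its Taylor polynomial of degree $j-i-1$ about $u_l$ costs $\mathcal O(\eta^{j-i})$. Now use

$$f^{(q)}(u)(x-u)^q=\eta^q\,b^{-q}f^{(q)}(u)\,\{\zeta(\chi(u,\cdot))-vk^{-1/2}\}^q,\qquad\mu_n=\mu+\eta b^{-1}\zeta,$$

and multiply out.

The function $b^{-q}f^{(q)}$ is a bounded combination of weights whose order exceeds that of $f$ by at most $q$. Replacing $\mu$ by $b^{-1}\zeta$ removes a factor $b$ from the weight, if there is one, and raises the order by at most one. Thus every increase in order comes with a factor $\eta$. Each $\zeta(\chi(u,\cdot))$ adds a variable whose weight is a cutoff $\varphi$. The order relations among $0$ and the $x_l$ are those among $0$ and the $u_l$, with ties resolved by the $v_l$. Integration over the $v_l$ therefore leaves a function $\Omega$ of the required kind.

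The only term without an additional factor $\eta$ is $D(Q)$. After multiplication by $\eta^i$, terms containing $\eta^j$ are $\mathcal O(\rho)$ by Lemma 1. This proves the second expansion.

For $S_0$, apply (2.3) with $f=L$ and $r=j+1$. The remainder is at most $C\sqrt k\,\bar\delta^{\,j+1}b^j=\mathcal O(\rho)$, so

$$S_0=\zeta(yL)+\sum_{q=1}^j\frac{\eta^{q-1}}{q!}\iint y\,bL_q(u)\{\zeta(\chi(u,\cdot))-v\eta/b\}^q\,d\mu_n\,dv+\mathcal O(\rho).$$

Multiply out as before. The terms without a factor $\eta$ add up to $\zeta(\psi)$. ∎

We now introduce the substitute for Cramér's condition. For $\nu=0,\dots,j$ put $\ell_\nu:=4^\nu\lceil\Lambda^5\rceil$. A *$\nu$-block* is an interval $((i-1)\ell_\nu/k,\,i\ell_\nu/k]$ contained in $(0,4-\nu/j]$. Call $Q$ *$\nu$-regular* if $(0,4-\nu/j)\subset I$ and

$$\sigma^2(Q)\ge2^{-\nu}c_0\tau^2,\qquad\operatorname{Var}(Y\mid U\in A)\ge16^{-\nu}\tau^2\quad\text{for every $\nu$-block }A.$$

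Call it *regular* if this holds for some $\nu\le j$.

Since $K$ is even and $a\le1/8$, we may assume after a reflection that the original model has $(0,4)\subset I$. Conditioning on $U$ gives $\sigma^2\ge\tau^2\int_0^2L^2$. So this model is $0$-regular for a suitable $c_0=c_0(K)$.

**LEMMA 3.** *If $Q$ is $\nu$-regular and $\nu<j$, then w.h.p. $\hat Q$ is $(\nu+1)$-regular.*

*Proof.* Call the observations in one $\nu$-block a *group*. By the inequalities of Bernstein and Hoeffding and a union bound, the following hold w.h.p.:

- each group has between $\ell_\nu/2$ and $2\ell_\nu$ members;
- the responses in each group have empirical variance at least $16^{-\nu}\tau^2/2$;
- $|\delta|\le\Lambda/\sqrt k$ at all block endpoints.

The cells of the groups then cover $(0,4-(\nu+1)/j]$. A $(\nu+1)$-block consists of $4\ell_\nu$ consecutive cells. It therefore contains a whole group, which fills at least one eighth of it. This gives the variance bound on blocks. Finally, $\hat\sigma^2=\sigma^2+\mathcal O(\eta)$ by Lemma 2. ∎

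Let $Q$ be regular. To avoid division by $\hat\sigma$, put

$$\varsigma:=\sigma^{-1}\sum_{q<j}\binom{-1/2}{q}(\hat\sigma^2/\sigma^2-1)^q.$$

For $\Gamma\in\mathcal D_l$, obtain $\hat\Gamma$ by replacing each $D(Q)$ with $D(\hat Q)$ and $\sigma^{-1}$ with $\varsigma$. Lemma 2 gives

$$\hat\Gamma=\Gamma(Q)+\mathcal E_{l+1}+\mathcal O(\rho),\qquad|\hat\Gamma-\Gamma(\hat Q)|\lesssim\rho\ \text{ w.h.p.} \tag{2.7}$$

Call $T$ *admissible* if

$$T=\gamma S_0+\sum_{0\le r\le C}\hat\Gamma_rS_0^r,\qquad\gamma\in\{\sigma^{-1},\varsigma\},\quad\Gamma_r\in\mathcal D_1.$$

With $S:=\zeta(\psi)/\sigma$ we then have

$$T=S+\mathcal E_1+\mathcal O(\rho). \tag{2.8}$$

The following lemma is the main step. For each frequency it uses observations whose kernel weights are too small for a lattice structure of $Y$ to matter.

**LEMMA 4.** *If $Q$ is regular and $T$ is admissible, then $|\mathbb Ee^{itT}|\lesssim\rho$ for $\Lambda^5\le|t|\le1/\rho$.*

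*Proof.* Let $Q$ be $\nu$-regular, let $\ell=\ell_\nu$, and take $t>0$. Choose $c_1\le1$ such that $\{u\in(0,2]:|L(u)|\ge2c_1\}$ has measure at least $c$. Put

$$w:=\min\{c_1,\sqrt k/(\Lambda^7t)\},\qquad s:=tw/\sqrt k\le\Lambda^{-7},$$

$$M:=\lceil\Lambda^3/s^2\rceil,\qquad B:=bw^{-1/j},\qquad\epsilon:=\eta^{1/j}.$$

If $w=c_1$, then $B/\sqrt k\le C\eta$. Otherwise $t\le\eta^{-j}$ gives $B/\sqrt k\le(\Lambda^7/\sqrt k)^{1/j}$. In both cases

$$B/\sqrt k\lesssim\epsilon. \tag{2.9}$$

*Step 1: choice of blocks.* We claim that there are $M$ blocks such that, at all points within $\Lambda/\sqrt k$ of them,

$$|L|\ge w/2,\qquad|L^{(q)}|\le CwB^q\quad(0\le q\le j). \tag{2.10}$$

If $w=c_1$, then $M\ell/k\le C\Lambda^8/t^2\le C\Lambda^{-2}$. So at least $M$ blocks meet $\{|L|\ge2c_1\}$, and (2.2) gives (2.10) for these.

If $w<c_1$, then $M\lesssim1$. Let $u_1$ be the largest point with $|L(u_1)|=w$. On $[u_1,\infty)$ we have $|L|\le w$ and $|L^{(j)}|\le Cb^j$, so the Landau–Kolmogorov inequality gives the upper bounds in (2.10). In particular $|L|\ge w/2$ on $[u_1,u_1+c/B]$. By (2.9), this interval contains $M$ blocks together with their neighborhoods.

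*Step 2: conditioning.* Let $\mathcal F$ record which observations fall into each of the $M$ blocks, and the values of all other observations. Given $\mathcal F$, the $M$ groups are independent, and each occupies a fixed run of cells. We work conditionally on $\mathcal F$, on the event that

- each group has between $\ell/2$ and $2\ell$ members;
- its cells lie within $\Lambda/\sqrt k$ of its block;
- $|\mathbb E(S_0\mid\mathcal F)|\lesssim1$ and $|\mathbb E(\hat\sigma^2\mid\mathcal F)-\sigma^2|\lesssim\eta$.

This event is $\mathcal F$-measurable and holds w.h.p.

The statistic $T$ is a polynomial of bounded degree, with coefficients $\lesssim1$, in $S_0$ and in variables $V=\eta^iD(\hat Q)$ with $\operatorname{order}(D)\le i$. Each of these variables is a polynomial of bounded degree in the responses listed by cell. It is therefore a sum of functions of at most $C$ groups each.

*Step 3: linearization.* A weight in $D$ with $p_l>0$ contains a factor $L_q$. Here $q\le i+1$ if the weight carries the factor $b$, and $q\le i$ otherwise. On the cells of the groups, (2.10) thus gives

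$$\eta^i|f_l|\le CwB(\eta B/b)^i=CwB(B/\sqrt k)^i\le CwB.$$

Hence a change of one group alters $V$ by at most $C\ell wB/k$, and $S_0$ by at most $C\ell w/\sqrt k$. Let a prime denote centering at the conditional mean. Since $s\sqrt M\lesssim1$, the bounded differences inequality gives, in each fixed conditional $L_p$ norm,

$$tS_0'\lesssim1,\qquad tV'\lesssim B/\sqrt k\lesssim\epsilon.$$

Expand the polynomial $T$ about the conditional means. There its first derivative $\lambda$ with respect to $S_0$ satisfies $|\lambda-1/\sigma|\lesssim\eta$, and its higher derivatives with respect to $S_0$ alone are $\lesssim\eta$. Consequently

$$tT=\text{const}+\sum_{r=1}^M\xi_r+W,\qquad\xi_r:=t\lambda\sqrt k\sum_{i\in\text{group }r}Y_i\int_{\text{cell of }Z_i}L .$$

The remainder $W$ is $\lesssim\epsilon$ in each fixed $L_p$ norm, and it is a sum of functions of at most $C$ groups each.

*Step 4: decay.* We have $|\xi_r|\le Cs\ell/\tau\le1/2$. On the cells of one group, $L$ varies by at most $CwB\ell/k$. Thus $\xi_r$ differs by $\lesssim s/\sqrt k$ from a multiple of $\sum Y_i$, the multiplier being at least $cs$ in absolute value. This sum consists of conditionally i.i.d. terms of variance at least $c\tau^2$. It follows that $\operatorname{Var}\xi_r\ge cs^2\tau^2$. As $1-\cos x\ge x^2/3$ for $|x|\le1$,

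$$p_r:=1-|\mathbb Ee^{i\xi_r}|^2\ge cs^2\tau^2,\qquad\sum_rp_r\ge c(\ln k)^3.$$

Put $P:=\sum_{q<j^2}(iW)^q/q!$. Then $\mathbb E|e^{iW}-P|\lesssim\epsilon^{j^2}=\rho$ and $\mathbb E|P|^2\lesssim1$. Moreover, $P$ is a sum of functions of at most $d\le C$ groups each.

In the Hoeffding decomposition of $\prod_re^{i\xi_r}$, the component belonging to a set $A$ of groups has squared norm $\prod_{r\in A}p_r\prod_{r\notin A}(1-p_r)$. Only components with $|A|\le d$ contribute to $\mathbb E(P\prod_r e^{i\xi_r})$. By the Cauchy–Schwarz inequality,

$$\Big|\mathbb E\Big(P\prod_re^{i\xi_r}\Big)\Big|^2\lesssim\sum_A2^{d-|A|}\prod_{r\in A}p_r\prod_{r\notin A}(1-p_r)=2^d\prod_r(1-p_r/2)\le\rho^2.$$

Averaging over $\mathcal F$ completes the proof. ∎

Let $\Phi$ be the standard normal d.f., and let $\mathrm{He}_r$ be the associated Hermite polynomials.

**LEMMA 5.** *If $Q$ is regular and $T$ is admissible, then $\mathbb E\,\mathrm{He}_r(T)=\mathcal D_1+\mathcal O(\rho)$ for $1\le r\le C$. For some $d\le C$ not depending on $Q$,*

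$$\sup_x\Big|\mathbb P[T\le x]-\Phi(x)+\Phi'(x)\sum_{r=1}^d\frac{\mathbb E\,\mathrm{He}_r(T)}{r!}\mathrm{He}_{r-1}(x)\Big|\lesssim\rho. \tag{2.11}$$

*Proof.* By (2.6) and (2.8), it suffices to prove the first assertion for $S$. Now $\mathbb E\,\mathrm{He}_r(S)$ is a polynomial without constant term in the cumulants of $S$ of orders $q\ge3$. The $q$th cumulant is $k^{1-q/2}\sigma^{-q}$ times a polynomial in $a$ and the $\mu(\psi^p)$. Since $k^{-1/2}=\eta/b$, the assertion follows.

Next we show that, for a real polynomial $P$ of degree $d\le C$,

$$|\mathbb Ee^{itT}-e^{-t^2/2}P(it)|\lesssim\rho,\qquad|t|\le\Lambda^5. \tag{2.12}$$

Insert (2.8) and expand the exponential of the $\mathcal E_1$ term to order $j-1$. This reduces (2.12) to the same assertion for $\mathbb E[e^{itS}\zeta^{\otimes p}(g)]$, with $g$ as in the proof of Lemma 1.

Write $S=\sum_i\xi(Z_i)$, where $\mathbb E\xi=0$, $n\mathbb E\xi^2=1$ and $|\xi|\lesssim k^{-1/2}$. Sorting indices by coincidences gives boundedly many terms of the form

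$$(\mathbb Ee^{it\xi})^{n-q}\,\mathbb E\big[\tilde g(Z_1,\dots,Z_q)\,e^{it(\xi(Z_1)+\dots+\xi(Z_q))}\big],\qquad q\le p,\quad\mathbb E|\tilde g|\le Ck^{p/2}.$$

We have $n\mathbb E|\xi|^r\lesssim k^{1-r/2}$ for $r\ge3$. Hence $(n-q)\ln\mathbb Ee^{it\xi}+t^2/2$ is, up to any fixed negative power of $k$, a polynomial in $it$ with coefficients $\lesssim k^{-1/2}$. Expanding its exponential and the remaining exponential to accuracy $k^{-(p+j)/2}$ proves (2.12). As $|\mathbb Ee^{itT}|\le1$, the coefficients $P_r$ of $P$ are bounded, and we may take $P_0=1$.

The function $\Psi:=\Phi-\Phi'\sum_{r\ge1}P_r\mathrm{He}_{r-1}$ has Fourier–Stieltjes transform $e^{-t^2/2}P(it)$. By Lemma 4, (2.12) extends to $|t|\le1/\rho$. For $|t|\le\rho$, its left side is $\lesssim|t|$. Esseen's smoothing inequality now gives $\sup_x|\mathbb P[T\le x]-\Psi(x)|\lesssim\rho$.

Finally, integrate this difference against $\mathrm{He}_r'$. Because $T=\mathcal O(1)$, the range $|x|>\Lambda^C$ is negligible. We obtain $|\mathbb E\,\mathrm{He}_r(T)-r!P_r|\lesssim\rho$, and (2.11) follows. ∎

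We note two consequences. First, the density of the expansion in (2.11) is $\lesssim\Phi'$ on $|x|\le\Lambda$, and its total variation outside this set is $\lesssim\rho$. Hence

$$\mathbb P[y\le\Phi(T)\le y']\lesssim y'-y+\rho. \tag{2.13}$$

Second, suppose that the $\mathbb E\,\mathrm{He}_r(T)$ agree with members of $\mathcal D_l$, $l\ge1$, up to errors $\lesssim\rho$. Then there is a polynomial $G(x;Q)=x+\sum_rg_r(Q)x^r$, with $g_r\in\mathcal D_l$, such that

$$|\mathbb P[T\le x]-\Phi(G(x;Q))|\lesssim\rho\qquad\text{for }|x|\lesssim1. \tag{2.14}$$

Indeed, $(\Phi(x+v)-\Phi(x))/\Phi'(x)=\int_0^ve^{-xu-u^2/2}du$ is a power series $v+\cdots$ whose coefficients are polynomials in $x$. It suffices to invert it to order $j-1$ and to insert (2.11).

We can now follow the iteration. Put $R_l:=\Pi_l(R;\hat Q)$, so that $R_{l+1}=J_l(R_l;\hat Q)$.

**LEMMA 6.** *For $1\le l\le j$ there are an admissible $T_l$ with $\gamma=\varsigma$ and a polynomial $G_l$, with the coefficients of $G_l(x)-x$ in $\mathcal D_l$, having the following properties. For every $\nu$-regular $Q$ with $\nu\le j-l$, the pair $T_l,G_l$ satisfies (2.14), and*

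$$|R_l-\Phi(T_l)|\lesssim\rho\quad\text{w.h.p.} \tag{2.15}$$

*Proof.* By Lemma 5, the admissible statistic $S_0/\sigma$ satisfies (2.14) with a polynomial $G_0$ whose coefficients $g_r$ are in $\mathcal D_1$. By (2.4) and (2.13), every regular $Q$ satisfies

$$|J_0(y;Q)-\Phi(G_0(x;Q))|\lesssim\rho\qquad\text{if }|x|\lesssim1,\ |y/\sigma-x|\lesssim\rho.$$

Lemma 3 allows us to apply this to $\hat Q$, with $y=R$ and $x=\varsigma S_0$. By (2.7), this gives (2.15) for $T_1:=\hat G_0(\varsigma S_0)$. Lemma 5 supplies $G_1$.

Assume the assertion for some $l<j$. For $\nu$-regular $Q$ with $\nu\le j-l$, (2.13)–(2.15) yield

$$|J_l(y;Q)-\Phi(G_l(x;Q))|\lesssim\rho\qquad\text{if }|x|\lesssim1,\ |y-\Phi(x)|\lesssim\rho.$$

If $\nu\le j-l-1$, apply this to $\hat Q$, with $y=R_l$ and $x=T_l$. Let $T_{l+1}$ be $\hat G_l(T_l)$ with all terms containing $\eta^j$ deleted. It is admissible and satisfies (2.15).

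Put $N:=G_l(T_l;Q)$. By (2.7), $T_{l+1}=N+\mathcal E_{l+1}+\mathcal O(\rho)$. So (2.6) gives

$$\mathbb E\,\mathrm{He}_r(T_{l+1})=\mathbb E\,\mathrm{He}_r(N)+\mathcal D_{l+1}+\mathcal O(\rho).$$

By (2.14), $\Phi(N)$ differs w.h.p. by $\lesssim\rho$ from the probability integral transform of $T_l$. The atoms of $T_l$ have mass $\lesssim\rho$ by (2.13). Hence $\sup_x|\mathbb P[N\le x]-\Phi(x)|\lesssim\rho$. Since $N=\mathcal O(1)$, integration by parts gives $|\mathbb E\,\mathrm{He}_r(N)|\lesssim\rho$ for $r\ge1$.

Thus the Hermite moments of $T_{l+1}$ agree with members of $\mathcal D_{l+1}$ up to errors $\lesssim\rho$. This yields $G_{l+1}$. ∎

*Proof of Theorem 1.* First let $|Y|\le1$. Since $\mathcal D_j=\{0\}$, we have $G_j(x)=x$. Lemma 6 therefore shows that the d.f. of $R_j$ differs by $\lesssim\rho$ from the uniform d.f.

W.h.p. $\hat Q$ is $1$-regular. Then (2.4), (2.13) and (2.15) give

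$$J_l(y';\hat Q)-J_l(y;\hat Q)\lesssim y'-y+\rho\qquad(y\le y',\ 0\le l<j).$$

Composing these bounds, we find that w.h.p.

$$\big|\Pi_j(\sqrt k(m_n(x_0)-\vartheta);\hat Q)-R_j\big|\lesssim\rho+\sqrt k\,|\vartheta-\theta(H)|.$$

The function $\Pi_j$ is nondecreasing and right continuous. So $\vartheta\le c_{j,\alpha}$ holds exactly when the first term on the left is at least $\alpha$, and the assertion follows.

Now assume only (1.5). We may suppose $\tau\ge1/k$, since otherwise the bound is trivial. The procedure is scale equivariant, so we may divide $Y$ by $C'\ln k$ for a large constant $C'$. Replace $\tau$ by $\tau/(2C'\ln k)$, which only changes the constant in the theorem.

Let $Q^\flat$ be the model with responses clipped to $[-1,1]$. Clipping commutes with the passage to $\hat Q$. Call $Q$ $\nu$-regular if $Q^\flat$ is $\nu$-regular and

$$\int|y|\,1_{\{|y|>1,\ |u|\le4-\nu/j\}}\,d\mu\le k^{-j-1}.$$

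By (1.5), the original model is $0$-regular. Under a $\nu$-regular model, w.h.p. no observation with $|U_i|\le4-\nu/j$ is clipped, and $\bar\delta$ is small. Hence Lemma 3 remains true, and $|R-S_0|\le C\rho$ w.h.p., where $S_0$ is computed from the clipped model and sample. These are the only properties of the unclipped quantities needed in Lemma 6 and in the argument above. ∎

*Proof of Corollary 1.* Clip as in the preceding proof and take $j=2$, so that $k^{-1}\le\rho\le Ck^{-1}$. For $L$ we may use a mollification of $K$ at scale $k^{-3}$. This changes (2.5) by at most $Ck^{-3}$.

Under any regular model, the studentized statistic differs w.h.p. by $\lesssim\rho$ from the admissible statistic $\varsigma S_0$. By Lemmas 3 and 5, both d.f.'s in the corollary therefore have the expansion (2.11). Its coefficients are members of $\mathcal D_1$, evaluated at $Q$ and at $\hat Q$ respectively. Since $\mathcal E_2=\{0\}$, (2.7) shows that they differ w.h.p. by $\lesssim\rho$. ∎

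*Proof of Theorem 2.* Constants may now depend on $K,A,u_0,r$. Put $h:=k^{-1/2}$ and $\varepsilon:=\varepsilon(c_n)$, and let $x_0=0$. The left side of the assertion is bounded, because $K$ has bounded variation. So we may assume that $\varepsilon$ and $\lambda$ are small, and also that $u_0<1$.

Choose $0<v\le u_0/2$ with $\kappa:=\int_0^vK\ne0$, and set

$$g:=\tfrac12\,1_{[u_0,1]}\operatorname{sign}\Delta_{\lambda h}^rK,\qquad f:=v^{-1}1_{(v,2v)}-1_{(3,4)}.$$

Under $H_{t,s}$, let $X$ have density $a(1+thf)$ on $(-1/(2a),1/(2a))$, and let $Y=\pm1$ have regression function $g+sh\kappa^{-1}1_{(0,v)}$. For $|t|\le1$, $|s|\le A+2$ and large $k$, this distribution lies in $\mathcal P_0$. The rank scale $(F(x)-F(0))/a$ equals $x$ on $(0,v)$ and $x+th$ on $[u_0,1]$. Therefore

$$\sqrt k\,(\theta(H_{t,s})-\theta(H_{0,0}))=s+\Theta(t),\qquad\Theta(t):=\sqrt k\int g(x)\{K(x+th)-K(x)\}\,dx.$$

Here $|\Theta(t)|\le C|t|$, and $2\Delta_\lambda^r\Theta(0)$ is the quantity to be bounded.

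The likelihood ratio of the sample with respect to $H_{0,0}$ is

$$\mathcal L_{t,s}=\prod_i\{1+thf(X_i)+sh\kappa^{-1}Y_i1_{(0,v)}(X_i)\}.$$

Since $nah^2=1$, we have $\mathbb E_{0,0}|\mathcal L_{t,s}|^2\le\exp C(|t|^2+|s|^2)$, also for complex $t,s$. Put

$$N:=\sqrt k(c_n-\theta(H_{0,0})),\qquad \pi_z(t,s):=\mathbb E_{0,0}(\mathcal L_{t,s}1_{\{N\ge z\}}).$$

By Cauchy's estimates, the derivatives of $\pi_z$ of any fixed order are bounded on our parameter set, uniformly in $z$. The coverage condition reads

$$|\pi_{s+\Theta(t)}(t,s)-(1-\alpha)|\le\varepsilon. \tag{2.16}$$

We first find a point at which $\partial_s\pi$ is not small. Let $w$ be the trapezoidal function equal to one on $[-A,A]$ and to zero outside $[-A-1,A+1]$. Integration by parts gives

$$\int w(s)\,\partial_s\pi_z(0,s)\big|_{z=s}\,ds=\mathbb E_{0,0}[w(N)\mathcal L_{0,N}]-\int w'(s)\pi_s(0,s)\,ds.$$

By (2.16), the last integral is at most $2\varepsilon$ in absolute value.

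With $V_i:=h\kappa^{-1}Y_i1_{(0,v)}(X_i)$ we have $\ln\mathcal L_{0,s}\ge s\sum V_i-s^2\sum V_i^2$, and $\mathbb E_{0,0}(\sum V_i)^2=\mathbb E_{0,0}\sum V_i^2\le C$. Thus $\inf_{|s|\le A}\mathcal L_{0,s}\ge c$ with probability at least $3/4$. By (1.6), $\mathbb E_{0,0}[w(N)\mathcal L_{0,N}]\ge c/4$. For small $\varepsilon$ there is consequently an $s_0$ with $|s_0|\le A+1$ such that $\pi:=\pi_{s_0}$ satisfies $\partial_s\pi(0,s_0)\ge c'>0$.

The derivative bounds give $\partial_s\pi\ge c'/2$ on a square of fixed size about $(0,s_0)$. By the implicit function theorem, the equation $\pi(t,s(t))=\pi(0,s_0)$ has a solution in this square for $|t|\le t_0$, where $t_0>0$ is a constant, and $|s^{(r)}|\le C$.

After decreasing $t_0$, the points $(t,s_0-\Theta(t))$ also lie in the square. By (2.16), the values of $\pi$ at these points are within $2\varepsilon$ of $\pi(0,s_0)$. Hence

$$|s_0-\Theta(t)-s(t)|\le C\varepsilon,\qquad|t|\le t_0.$$

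Taking the $r$th difference with step $\lambda\le t_0/r$ gives $|\Delta_\lambda^r\Theta(0)|\le C(\varepsilon+\lambda^r)$. ∎

*Proof of Corollary 2.* Assume (i) and take $j=1$, so that $\eta\to0$. By Lemma 2, every model with $|Y|\le1$ has $R=\zeta(\psi)+\mathcal O(\eta)$ and $\hat\sigma^2=\sigma^2+\mathcal O(\eta)$. By the Berry–Esseen theorem,

$$\sup_x|J_0(x;Q)-\Phi(x/\sigma)|\le C\sqrt\eta\qquad\text{whenever }\sigma\ge c.$$

Applying this to $Q$ and to $\hat Q$ proves (ii).

For any $K$ of bounded variation, the argument for (2.3) gives $|R|\le|\zeta(yK)|+C\sqrt k\,\bar\delta$. Hence

$$\mathbb ER^2\le C\qquad\text{in every model with }|Y|\le1. \tag{2.17}$$

The $\alpha$-quantile of $J_0(\cdot\,;\hat Q)$ is therefore bounded, and $c_{1,\alpha}$ is $\sqrt k$-consistent. So (ii) implies (iii).

Assume (iii), and fix $\lambda_0\le1/2$. Since $k_{n+1}\le2k_n$, every small $h$ can be written as $\lambda/\sqrt{k_n}$ with $\lambda_0\le\lambda\le2\lambda_0$. Theorem 2 with $r=2$ gives

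$$\limsup_{h\to0}h^{-1}\int_{u_0}^\infty|\Delta_h^2K|\le C\lambda_0.$$

As $\lambda_0$ is arbitrary, the upper limit is zero. By symmetry the same holds on $(-\infty,-u_0-2h]$. The remaining interval contributes at most $2h$ times the variation of $K$ on $[-2u_0,2u_0]$. This variation tends to zero with $u_0$, which proves (i). ∎

*Proof of Corollary 3.* Let $0<\beta<(s(K)-1)/2$. For all large $j$ we have $\rho_j=O(k^{-\beta'})$ with some $\beta'>\beta$, and Theorem 1 gives the coverage bound.

By Lemmas 3, 5 and 6, w.h.p. $J_0(x;\hat Q)$ differs from $\Phi(x/\hat\sigma)$ by $\lesssim\eta$, uniformly in $x$. Likewise $J_l(y;\hat Q)$ differs from $y$ by $\lesssim\eta$, for $0\le y\le1$ and $1\le l<j$. The infimum in (1.4) is thus bounded w.h.p., and (2.17) gives $\sqrt k$-consistency.

Conversely, let a $\sqrt k$-consistent sequence have $\varepsilon(c_n)=O(k^{-\beta})$, and take $r>1+2\beta$. For small $h$, choose $n$ such that $\lambda:=h\sqrt k$ is of exact order $k^{-\beta/r}$. Theorem 2 yields

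$$\int_{u_0}^\infty|\Delta_h^rK|=O(k^{-1/2-\beta})=O\big(h^{(1+2\beta)/(1+2\beta/r)}\big).$$

The negative half-line is treated by symmetry. For small $u_0$, the neighborhood of zero contributes $O(h^r)$. Letting $r\to\infty$, we obtain $s(K)\ge1+2\beta$. ∎

## 3. SOME EXAMPLES

Let $K$ be proportional to $(1-u^2)^p1_{[-1,1]}(u)$, with $p=0,1,2,\dots$. Then $K^{(p)}$ has bounded variation, so $\omega_{p+1}(h)=O(h^{p+1})$. On $(1-h,1)$ we have $|\Delta_h^rK|=|K|$, so $\omega_r(h)\ge ch^{p+1}$ for every $r$. Hence $s(K)=p+1$. Table I lists the consequences.

**TABLE I**

| Kernel | $s(K)$ | Worst-case coverage error for $\theta(H)$ | Sufficient $j$ |
|---|---|---|---|
| Uniform | 1 | does not tend to zero | none |
| Epanechnikov | 2 | $k^{-1/2}$ | 1 |
| Biweight | 3 | $k^{-1}$ | 2 |
| Triweight | 4 | $k^{-3/2}$ | 3 |
| $\exp(-1/(1-u^2))$ | $\infty$ | at most $k^{-j/2}$ | any $j$ |

*Note.* The upper bounds hold up to powers of $\ln k$. In the first four rows, no $\sqrt k$-consistent bound has a better exponent.

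The first row is the classical unweighted nearest neighbor estimate. The lower bounds are worst-case statements over $\mathcal P_0$, which contains discontinuous regression functions. They do not exclude better behavior at a fixed smooth $H$.

Finally, consider $m(x_0)$ itself. Suppose that (1.5) holds, $\int K=1$ and $0<F(x_0)<1$. Suppose further that $m\circ F^{-1}$ has a bounded second derivative near $F(x_0)$ and takes the value $m(x_0)$ there. Then $\theta(H)-m(x_0)=O(a^2)$. If $K^{(j)}$ has bounded variation, Theorem 1 bounds the coverage error for $m(x_0)$ by a power of $\ln k$ times

$$(na)^{-j/2}+(na^5)^{1/2}.$$

The choice $k=n^{4/(j+5)}$ makes this $O(n^{-2j/(j+5)})$. Greater accuracy for $m(x_0)$ thus requires more undersmoothing, and the bounds lie further from the estimate.
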